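# WHAT THE WINDOW HIDES: JACOBIAN SPECTRA OF OPTIMAL LOCAL SCORE NETWORKS FOR LOG-CONCAVE SIGNALS

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind denoising by Tweedie's formula needs an estimate of the noise variance $\sigma^2$. For low-dimensional signals the true score Jacobian has an eigenvalue cluster at $-1/\sigma^2$, and the recent JANE estimator reads $\sigma^2$ from the centre of that cluster in a learned Jacobian. Its analysis covers random training error and leaves deterministic error aside. In this work we determine what one deterministic error, the finite receptive field, can do to the spectrum.

We study the exact minimiser of the population score-matching loss among networks with a square receptive field on a periodic grid, and write $\varepsilon\sigma^2$ for its denoising error per pixel. For log-concave signals, the spectrum of the denoiser Jacobian has mean $\varepsilon$ and second moment at most $\varepsilon$. On images there is no other constraint. Every such law is a limit of spectra as the receptive field and the image grow, even for stationary Gaussian signals (of unrestricted variance) on a subspace of vanishing relative dimension. A ratio of two spectral moments is therefore the smallest upper bound on $\sigma^2$ that depends continuously on the spectrum. Its relative error is $O(\varepsilon)$, whereas the median and the leftmost mode can be wrong by order $\sqrt\varepsilon$. For stationary Gaussian time series much longer than the receptive field, we prove a weak-type inequality that forces a cluster of width $O(\varepsilon)$. The worst-case error of the cluster centre thus depends on the dimension of the pixel grid.

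## 1 Introduction

A signal $\mathbf x\in\mathbb R^D$ is observed as

$$\mathbf y=\mathbf x+\mathbf n,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\tag{1}$$

with $\mathbf n$ independent of $\mathbf x$ and $\sigma$ unknown. The best denoiser is $\mathbf y+\sigma^2\mathbf s(\mathbf y)$, where $\mathbf s=\nabla\log p$ is the score of $\mathbf y$. The score can be learned from noisy data, which leaves $\sigma^2$ to be found.

If $\mathbf x$ lies in a subspace of dimension $d$, then $D-d$ eigenvalues of $\nabla\mathbf s$ equal $-1/\sigma^2$ and none is smaller. Anonymous (2027) observe that learned Jacobians violate this bound. They split the learning error into a centred random part and a deterministic part. When the deterministic part vanishes, they prove that the eigenvalue law of the noise block is symmetric about $-1/\sigma^2$. Their estimator, JANE, uses the leftmost mode of the whole spectrum, which they argue heuristically should stay near $-1/\sigma^2$ when $d\ll D$.

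A convolutional network has a deterministic error that more data, more channels and ensembling cannot remove: each output sees only a window of the input. We ask how much information about $\sigma^2$ the spectrum retains when this is the only error. Our contributions are:

1. **All spectra on images.** For log-concave signals we characterise the closure of the set of Jacobian spectra by one inequality between the first two moments (Proposition 2 and Theorem 3). Stationary Gaussian signals with $d/D\to0$ already fill this set. This identifies the best continuous spectral upper bound on $\sigma^2$ (Corollary 5).
2. **A forced cluster on time series.** For long stationary Gaussian signals on a one-dimensional grid, we prove a tail bound on the spectrum that is uniform in the signal's power spectrum (Theorem 6). The worst-case error of the spectral median is then of order $\varepsilon$ on time series and of order $\sqrt\varepsilon$ on images. The leftmost mode shows the same separation (Corollary 7).
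3. **An exact reading from a cropped Jacobian.** If signal patches of about half the window's width lie in a proper affine subspace, the corresponding principal submatrix has the exact eigenvalue $-1/\sigma^2$ (Proposition 8).

## 2 Background

### 2.1 Related Work

**Noise estimation from a score.** UNSURE uses the norm of the score (Tachella et al., 2025), and the Noise2Score estimator of Kim et al. (2022) uses finite differences. Both are less accurate than JANE in the experiments of Anonymous (2027), the closest work to ours. Kadkhodaie et al. (2026) and Shen (2026) show that one observation determines the noise level well when the signal law has low covering complexity. Kadkhodaie et al. (2024) and Graikos et al. (2026) study the spectra of trained denoisers. Our question is which spectra an architecture permits.

**Local score models.** The best score with a given receptive field is a conditional expectation given the window. This description is due to Kamb & Ganguli (2025), who use it to predict the outputs of convolutional diffusion models. Gottwald et al. (2025) bound its error for distributions with sparse conditional dependence, and Nguyen et al. (2026) develop a related theory for inverse problems. We know of no earlier characterisation of its Jacobian spectra.

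**Tools.** Our construction uses the sign-changing criterion of real algebraic geometry (Bochnak et al., 1998). The lack of factorisation in two variables also underlies the classical non-extendable positive definite functions (Rudin, 1963). Our one-dimensional bound uses a harmonic measure inequality of Karafyllia (2019), and the truncation of analytic functions by stopped Brownian motion as in Varopoulos (1980).

### 2.2 The Optimal Local Score

Pixels are indexed by $\mathbb Z_N^k$, so $D=N^k$. We speak of *time series* when $k=1$ and of *images* when $k=2$. Fix $L\ge1$ with $N\ge2L+1$, and put $\Omega=\{-L,\dots,L\}^k$ and $\Omega_i=i+\Omega$. All signals have finite second moments.

We minimise $\mathbb E\|\hat{\mathbf s}-\mathbf s\|^2$ over all maps whose $i$-th output depends only on $\mathbf y_{\Omega_i}$. By Tweedie's formula the minimiser is

$$\hat s_i=\mathbb E[s_i\mid\mathbf y_{\Omega_i}]=\frac{\hat x_i-y_i}{\sigma^2},\qquad \hat x_i=\mathbb E[x_i\mid\mathbf y_{\Omega_i}].\tag{2}$$

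We call it the *optimal local score*, and define its *error* as

$$\varepsilon=\frac{\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2}{D\sigma^2}.$$

For a signal in a $d$-dimensional subspace, $\sigma^2\mathbb E\|\hat{\mathbf s}-\mathbf s\|^2/D$ lies in $[\varepsilon-d/D,\varepsilon]$. So $\varepsilon$ is also essentially the relative squared score error when $d\ll D$.

Write $\mathbf J=\nabla\hat{\mathbf s}$ and $\mathbf W=\nabla\hat{\mathbf x}=\mathbf I+\sigma^2\mathbf J$. Differentiating (2) gives the Miyasawa identity on each window:

$$W_{ij}=\sigma^{-2}\operatorname{Cov}[x_i,x_j\mid\mathbf y_{\Omega_i}]\quad(j\in\Omega_i),\qquad W_{ij}=0\quad(j\notin\Omega_i).\tag{3}$$

As in JANE, we pool real parts of eigenvalues over observations. Let $\Lambda$ be the resulting law for $\mathbf J$, with first and second moments $m_1$ and $m_2$. Let $\varrho$ be the corresponding law for $\mathbf W$. A point $\lambda$ of the first spectrum corresponds to the point $w=1+\sigma^2\lambda$ of the second, and the estimate $\hat\sigma^2=-1/\lambda$ satisfies

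$$\hat\sigma^2/\sigma^2=1/(1-w).$$

The ideal cluster is at $w=0$, and $w$ is the relative error to first order. We compare laws in the quadratic Wasserstein distance $\operatorname{dist}_2$.

A *stationary Gaussian signal* is centred and has covariance $\mathbb E\,x_jx_l=\int e^{\mathrm i\omega\cdot(j-l)}d\mu(\omega)$. Here $\mu$ is an even nonnegative measure on the frequency grid $G_N=(2\pi\mathbb Z_N/N)^k$. The signal lies in a subspace whose dimension is the number of atoms of $\mu$. We write $\langle f\rangle$ for the average of $f$ over the continuous torus.

**Lemma 1** (Normal equations). *For a stationary Gaussian signal, $\hat s_i=-\sum_{j\in\Omega}a_jy_{i+j}$. The symbol $a(\omega)=\sum_ja_je^{\mathrm i\omega\cdot j}$ is real, and is the unique trigonometric polynomial with frequencies in $\Omega$ such that*

$$\int p\,a\,d\mu=\langle p\,(1-\sigma^2a)\rangle\quad\text{for all $p$ with frequencies in }\Omega.\tag{4}$$

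*The eigenvalues of $\mathbf W$ are $w(\omega)=1-\sigma^2a(\omega)$ for $\omega\in G_N$, and $\varepsilon=\langle w\rangle$.*

*Proof.* The conditional expectation (2) is linear and commutes with shifts. It is determined by $\mathbb E[\hat s_0y_l]=\mathbb E[s_0y_l]=-\delta_{0l}$ for $l\in\Omega$, which is (4) with $p=e^{-\mathrm i\omega\cdot l}$. The solution is unique because $\operatorname{Cov}[\mathbf y_\Omega]\succ0$. Uniqueness and the evenness of $\mu$ give $a_j=a_{-j}$. Finally, $\mathbf W$ is a convolution, and $W_{00}=\varepsilon$ by (3). □

## 3 Attainable Jacobian Spectra on Images

Locality alone can break the bound $\lambda\ge-1/\sigma^2$. For example, take a time series of period $L$ whose $L$ values are independent $\mathcal N(0,\tau\sigma^2)$ variables, with $L$ dividing $N$. Then

$$\hat x_i=\varepsilon\,(y_{i-L}+y_i+y_{i+L}),\qquad \varepsilon=\frac{\tau}{1+3\tau},\qquad w(\omega)=\varepsilon(1+2\cos L\omega).\tag{5}$$

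As $N\to\infty$ we have $d/D\to0$, yet $\varrho$ tends to the arcsine law on $[-\varepsilon,3\varepsilon]$. This law has two peaks, and a third of its mass violates the bound. Two moment relations do survive.

**Proposition 2** (Proof in Appendix A). *For every signal, $\int w\,d\varrho=\varepsilon$. If the signal law is log-concave, possibly on a proper affine subspace, then also $\int w^2d\varrho\le\varepsilon$, and*

$$\sigma^2\ \le\ -\frac{m_1}{m_2}\ \le\ -\frac1{m_1}\ =\ \frac{\sigma^2}{1-\varepsilon}.\tag{6}$$

Our first main result is that nothing else survives on images.

**Theorem 3** (Proof in Appendix B.3). *Let $\varrho_*$ be any probability law on $\mathbb R$ with mean $\varepsilon\in(0,1)$ and second moment at most $\varepsilon$. Let $\sigma,\delta>0$. For all large $L$, and all $N$ large enough depending on $L$, there is a stationary Gaussian signal on $\mathbb Z_N^2$ such that:*

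- *it lies in a linear subspace of dimension $d\le4(L+1)^2$;*
- *its optimal local score at noise level $\sigma$ has error exactly $\varepsilon$;*
- *$\operatorname{dist}_2(\varrho,\varrho_*)<\delta$.*

*Hence, over all $L$ and $N$, the closure of the set of spectra of log-concave images with error $\varepsilon$ is exactly the set of laws with mean $\varepsilon$ and second moment at most $\varepsilon$.*

These signals have no curvature, and $d/D\to0$ as $N\to\infty$. The smallest eigenvalue of their true score Jacobian returns $\sigma^2$ exactly. Their optimal local score is a single symmetric convolution, so neither randomness nor complex eigenvalues play a role.

The theorem follows from an exact statement about filters. Let $V_L$ be the real vector space of symbols $A(\cos\omega_1,\cos\omega_2)$, where $A$ is a real polynomial of degree at most $L$ in each variable.

**Proposition 4** (Proof in Appendix B.2). *The following holds for Lebesgue-almost every $a\in V_L$. Suppose that $a$ takes both signs and that $0<\sigma^2\langle a^2\rangle<\langle a\rangle$. Then for all large $N$, $a$ is the symbol of the optimal local score, at noise level $\sigma$, of a stationary Gaussian image with $d\le4(L+1)^2$.*

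The same network is thus exactly optimal throughout an interval of noise levels that reaches down to zero. For spectra this gives the following limit on estimation.

**Corollary 5** (Proof in Appendix B.3). *Let $\Lambda_*$ be any law with moments $m_1<0$ and $m_2<\infty$.*

*(i)* Compatible noise levels. *For every $\sigma^2\in(0,-m_1/m_2)$, the law $\Lambda_*$ is a $\operatorname{dist}_2$-limit of spectra $\Lambda$ of stationary Gaussian images with noise variance $\sigma^2$ and $d/D\to0$. For $\sigma^2>-m_1/m_2$ it is not a limit of spectra of log-concave signals.*

*(ii)* Optimality of (6). *Let $T$ be a $\operatorname{dist}_2$-continuous function on laws with negative mean. If $T(\Lambda)\ge\sigma^2$ for all stationary Gaussian images and all $L,N,\sigma$, then $T(\Lambda_*)\ge-m_1/m_2$.*

Every eigenvalue histogram with negative mean, however sharp its peak, is therefore compatible with every noise variance below $-m_1/m_2$. Prior knowledge that $\varepsilon\le\varepsilon_0$ adds only the constraint $\sigma^2\ge(1-\varepsilon_0)/|m_1|$, because $\varepsilon=1+\sigma^2m_1$.

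## 4 The Noise Cluster on Time Series

### 4.1 A Weak-Type Bound

A second moment of $\varepsilon$ allows the spectrum to have width $\sqrt\varepsilon$, and images attain this width. Our second main result is that stationary Gaussian time series cannot.

**Theorem 6** (Proof in Appendix C). *There is an absolute constant $C$ such that, for every stationary Gaussian signal on $\mathbb Z_N$ and all $L$, $\sigma$ and $t>0$,*

$$\varrho\{|w|>t\}\ \le\ \frac{C\varepsilon}{t}+\frac{4L}{N}.\tag{7}$$

If $a\ge0$, then (4) says that $w$ is a partial Fourier sum of the positive measure $a\mu$, whose mass is $\varepsilon$. The bound then follows from Kolmogorov's weak-type inequality. The difficult case is that of a symbol that changes sign, where the mass of $a\mu$ no longer controls its total variation. This is the case that Proposition 4 exploits in two variables.

### 4.2 Accuracy of the Cluster Centre

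Let $w_{\rm med}$ be a median of $\varrho$. Let $w_b$ be the leftmost local maximum of the density of $\varrho*\mathcal N(0,b^2)$ that reaches 5% of the global maximum. This is JANE's peak rule at a fixed bandwidth $b$. Its implementation chooses bandwidths from the data, which we do not model.

**Corollary 7** (Proof in Appendix D). *There is an absolute constant $C_1$ such that the following hold.*

*(i)* Time series. *For every stationary Gaussian time series with $N\ge800L$, we have $|w_{\rm med}|\le C_1\varepsilon$. We also have $|w_b|\le4b$ for every positive $b\ge C_1\varepsilon$.*

*(ii)* Images. *Let $0<\varepsilon\le1/100$ and $0<b\le\sqrt\varepsilon/30$. There are stationary Gaussian images with error $\varepsilon$ and arbitrarily small $d/D$ for which*

$$w_{\rm med}\le-0.3\sqrt\varepsilon\qquad\text{and}\qquad w_b\le-0.3\sqrt\varepsilon.$$

For small $\varepsilon$, the bandwidth $b=C_1\varepsilon$ is allowed in both parts. Both orders are sharp for the median. In example (5) it tends to $\varepsilon$. For log-concave images, Proposition 2 gives $|w_{\rm med}-\varepsilon|\le\sqrt\varepsilon$, since a median lies within one standard deviation of the mean.

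Part (ii) does not conflict with the symmetry result of Anonymous (2027), which assumes that there is no deterministic error. It shows that flatness, $d\ll D$ and exact optimisation do not suffice to make the mode as accurate as the plain mean, whose relative error is $\varepsilon/(1-\varepsilon)$.

## 5 Methods: Two Readings That Survive Locality

**The moment ratio.** For log-concave signals, the proof of Proposition 2 gives $\sigma^2\|\mathbf J\|_F^2\le-\operatorname{tr}\mathbf J$ at every observation. For a standard Gaussian probe $\mathbf u$, the two matrix quantities are $\mathbb E\|\mathbf J\mathbf u\|^2$ and $\mathbb E\,\mathbf u^\top\mathbf J\mathbf u$. Estimating them needs no eigendecomposition.

This ratio is implicit in Noise2Score. Regressing $u_i$ on $(\mathbf J\mathbf u)_i$ shows that the quotient $-u_i/(\mathbf J\mathbf u)_i$ is symmetric about $-J_{ii}/\sum_jJ_{ij}^2$. For a symmetric convolution this centre is $-m_1/m_2$. So in the stationary Gaussian model, the median form of that baseline computes the bound that Corollary 5 shows to be optimal.

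**The cropped Jacobian.** The matrix $\mathbf J$ can also be restricted before it is diagonalised.

**Proposition 8** (Proof in Appendix A). *Let $P$ be an interval or square of pixels of side at most $L+1$. Suppose that $\mathbf x_P$ lies almost surely in an affine subspace of dimension $d_P$, the signal being otherwise arbitrary. At every $\mathbf y$, the principal submatrix $\mathbf J_{PP}$ has the eigenvalue $-1/\sigma^2$ with multiplicity at least $|P|-d_P$. If the signal is stationary, then also $\varepsilon\le d_P/|P|$.*

When $d_P<|P|/2$, the median real part of the eigenvalues of $\mathbf J_{PP}$ gives $\sigma^2$ exactly, from one observation and $|P|$ backward passes. This is a Jacobian counterpart of patch PCA (Liu et al., 2013). The last assertion shows that any stationary image with error $\varepsilon$ has $d\ge\varepsilon(L+1)^2$. The dimension in Theorem 3 is therefore optimal in its dependence on $L$.

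## 6 Conclusion

For optimal local scores of log-concave images, the attainable Jacobian spectra are described, up to closure, by two moments. For long stationary Gaussian time series a narrow noise cluster is forced. These are worst-case statements about population minimisers. They do not contradict JANE's measured accuracy, but they show that a guarantee for it on images needs assumptions beyond low global dimension and optimal training. Our construction does not bound the signal variance. It remains open whether the $\sqrt\varepsilon$ error persists at bounded signal-to-noise ratio, or when $d=O(\varepsilon L^2)$ with an absolute constant.

## A Consequences of the Local Miyasawa Identity

*Proof of Proposition 2.* By (3), $\mathbb E\,W_{ii}=\mathbb E(\hat x_i-x_i)^2/\sigma^2$. The real parts of the eigenvalues sum to the trace, so $\int w\,d\varrho=\varepsilon$. The best affine estimate of $x_i$ from $y_i$ has error below $\sigma^2$. Hence $\varepsilon<1$ and $m_1=-(1-\varepsilon)/\sigma^2<0$.

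Now let the signal be log-concave. Then so is $\mathbf x_{\Omega_i}$ (Prékopa, 1973). On its affine hull, the posterior of $\mathbf x_{\Omega_i}$ given $\mathbf y_{\Omega_i}$ is a log-concave function times a Gaussian density of covariance $\sigma^2\mathbf I$. Any such law has covariance at most $\sigma^2\mathbf I$ (Brascamp & Lieb, 1976). Thus $\mathbf M=\sigma^{-2}\operatorname{Cov}[\mathbf x_{\Omega_i}\mid\mathbf y_{\Omega_i}]$ satisfies $0\preceq\mathbf M\preceq\mathbf I$, and

$$\sum_jW_{ij}^2=(\mathbf M^2)_{ii}\le M_{ii}=W_{ii}.$$

Summing over $i$ gives $\|\mathbf W\|_F^2\le\operatorname{tr}\mathbf W$, or equivalently $\sigma^2\|\mathbf J\|_F^2\le-\operatorname{tr}\mathbf J$. The squared moduli of the eigenvalues sum to at most $\|\mathbf W\|_F^2$, by Schur triangularisation. So $\int w^2d\varrho\le\varepsilon$. Since

$$\int(w^2-w)\,d\varrho=\sigma^2(m_1+\sigma^2m_2),\tag{8}$$

the first inequality in (6) follows. The second is $m_1^2\le m_2$. □

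*Proof of Proposition 8.* The vectors $\mathbf u\in\mathbb R^P$ for which $\mathbf u^\top\mathbf x_P$ is almost surely constant form a space of dimension at least $|P|-d_P$. Every $i\in P$ has $P\subseteq\Omega_i$. For such $\mathbf u$, (3) therefore gives

$$(\mathbf W_{PP}\mathbf u)_i=\sigma^{-2}\operatorname{Cov}[x_i,\mathbf u^\top\mathbf x_P\mid\mathbf y_{\Omega_i}]=0.$$

This proves the first claim.

Projecting $\mathbf y_P$ onto the affine subspace estimates $\mathbf x_P$ with total mean squared error $d_P\sigma^2$. The $i$-th coordinate of this estimate is a function of $\mathbf y_{\Omega_i}$, so $\hat x_i$ is at least as accurate. Under stationarity this gives $|P|\varepsilon\sigma^2\le d_P\sigma^2$. □

## B Realising Spectra on Images

Equation (4) is linear in $\mu$. The obstructions to solving it with $\mu\ge0$ are the test functions $p$ with $pa\ge0$. We show that in two variables a generic sign-changing symbol admits only one such test function, up to scale.

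### B.1 Generic symbols

Call $a=A(\cos\omega_1,\cos\omega_2)\in V_L$ *generic* if $A$ has degree exactly $L$ in each variable and is irreducible over $\mathbb R$. Nonzero multiples of generic symbols are generic.

**Lemma 9.** *Almost every $a\in V_L$ is generic.*

*Proof.* Almost every $A$ has full degree in both variables. Suppose that such an $A$ has factors of bidegrees $(l_1,l_2)$ and $(L-l_1,L-l_2)$. Normalise the first factor to have unit coefficient norm. These products then lie in the smooth image of a manifold of dimension

$$(l_1+1)(l_2+1)+(L-l_1+1)(L-l_2+1)-1=(L+1)^2-l_1(L-l_2)-l_2(L-l_1).$$

This is less than $\dim V_L=(L+1)^2$ unless $(l_1,l_2)$ is $(0,0)$ or $(L,L)$, in which case one factor is constant. The reducible polynomials therefore form a null set. □

**Lemma 10.** *Let $a\in V_L$ be generic and take both signs. If $p\in V_L$ and $pa\ge0$ everywhere, then $p=ca$ with $c\ge0$.*

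*Proof.* Write $p=P(\cos\omega_1,\cos\omega_2)$, so that $PA\ge0$ on $[-1,1]^2$. Choose a segment in the open square at whose ends $A$ has opposite signs. Its small perpendicular translates are pairwise disjoint and have the same property.

On each translate, $A$ restricts to a univariate polynomial with a root at which it changes sign. Near that root, $P\ge0$ on one side and $P\le0$ on the other. So $P$ vanishes there, and $P$ and $A$ have infinitely many common zeros.

Coprime polynomials in two variables have finitely many common zeros (Fulton, 1969, §1.6). Since $A$ is irreducible, it divides $P$. Since $A$ has full degree in each variable, the quotient is a constant $c$. Finally, $cA^2\ge0$ gives $c\ge0$. □

### B.2 Proof of Proposition 4

We prove the statement for every generic $a$. Define a linear functional on $V_L$ by $\ell(p)=\langle p(1-\sigma^2a)\rangle$. By hypothesis $\ell(a)>0$.

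*Step 1: a nonnegative solution.* We claim that for all large $N$ there is a measure $\mu\ge0$ on $G_N$ with

$$\int p\,a\,d\mu=\ell(p)\qquad(p\in V_L).\tag{9}$$

Suppose that this fails for infinitely many $N$. For each of them, Farkas' lemma gives $p_N\in V_L$ with

$$\langle p_N^2\rangle=1,\qquad p_Na\ge0\ \text{ on }G_N,\qquad\ell(p_N)<0.$$

As $V_L$ is finite-dimensional, a subsequence converges uniformly to some $p\ne0$ with $\ell(p)\le0$. The mesh of $G_N$ tends to zero, so $pa\ge0$ everywhere. Lemma 10 gives $p=ca$ with $c>0$. Then $\ell(p)>0$, a contradiction.

*Step 2: few atoms.* System (9) consists of $(L+1)^2$ linear equations. By Carathéodory's theorem for cones, it has a nonnegative solution with at most $(L+1)^2$ atoms. Average this solution over the four maps $\omega\mapsto(\pm\omega_1,\pm\omega_2)$. The result is even, has at most $4(L+1)^2$ atoms, and still solves (9).

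*Step 3: all test functions.* Let $p$ have frequencies in $\Omega$. Since $a$ and $\mu$ are invariant under the four maps, averaging $p$ over them changes neither side of (4). The averaged polynomial has real and imaginary parts in $V_L$. So (9) implies (4), and Lemma 1 completes the proof. □

### B.3 Proofs of Theorem 3 and Corollary 5

*Proof of Theorem 3.* By rescaling we may take $\sigma=1$.

*Step 1: a target symbol.* Let $Q$ be the quantile function of $\varrho_*$. For $\theta\in(0,1)$ and $\omega\in[-\pi,\pi]^2$, put

$$f(\omega)=1-\varepsilon-\theta\big(Q(|\omega_1|/\pi)-\varepsilon\big).$$

Choose $\theta$ so close to 1 that the law of $1-f$ is within $\delta/3$ of $\varrho_*$. The variance of $\varrho_*$ is at most $\varepsilon(1-\varepsilon)$, so

$$\langle f\rangle=1-\varepsilon,\qquad\langle f^2\rangle\le(1-\varepsilon)^2+\theta^2\varepsilon(1-\varepsilon)<1-\varepsilon.$$

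*Step 2: a generic approximation that changes sign.* For real $g\in L^2$ with $\langle g\rangle>0$, write $\tilde g=(1-\varepsilon)g/\langle g\rangle$. The set

$$\mathcal U=\{g:\ \langle g\rangle>0,\ \ \|\tilde g-f\|_2<\delta/3,\ \ \langle\tilde g^2\rangle<1-\varepsilon\}$$

is an open neighbourhood of $f$ in $L^2$. It therefore contains a continuous function of $\cos\omega_1$. Changing this function on a short interval around $\omega_1=0$, we can make it negative at $\omega=0$ while it stays continuous and in $\mathcal U$.

By the Weierstrass theorem, some $V_{L_0}$ then contains a function $g\in\mathcal U$ with $g(0)<0$. For every $L\ge L_0$, such functions form a nonempty open subset of $V_L$. By Lemma 9 one of them is generic. Put $a=\tilde g$ for that function.

*Step 3: the signal.* The symbol $a$ is generic and satisfies $\langle a^2\rangle<\langle a\rangle=1-\varepsilon$. It takes both signs, because $a(0)<0<\langle a\rangle$. Appendix B.2 realises it for all large $N$, with error $\langle1-a\rangle=\varepsilon$.

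The law of $1-a$ on the torus is within $2\delta/3$ of $\varrho_*$. By uniform continuity, its law on $G_N$ is within $\delta/3$ of its law on the torus when $N$ is large. This proves the three listed properties. The last assertion follows from Proposition 2, since the first two moments are $\operatorname{dist}_2$-continuous. □

*Proof of Corollary 5.* Let $\sigma^2<-m_1/m_2$, and let $\varrho_*$ be the law of $1+\sigma^2\lambda$ under $\Lambda_*$. Its mean $\varepsilon=1+\sigma^2m_1$ is less than 1. By (8) its second moment is less than $\varepsilon$, so $\varepsilon>0$. Theorem 3, applied with $\delta\to0$ and $N/L\to\infty$, gives the first part of (i). The second part follows by passing to the limit in (6).

For (ii), continuity along these sequences gives $T(\Lambda_*)\ge\sigma^2$ for every $\sigma^2<-m_1/m_2$. □

## C The Weak-Type Bound on Time Series

**Notation.** Take $\sigma=1$, so that $w=1-a$. If $a$ is constant, then $w\equiv\varepsilon$ and (7) is immediate. We therefore assume that $a$ is nonconstant.

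We write $z=e^{\mathrm i\omega}$ and regard $a$ as a Laurent polynomial. The open unit disc is $\mathbb D$, and $|E|$ is normalised arc length. Functions on the circle are identified with measures through arc length. For a complex measure $\xi$ of total variation $\|\xi\|$, put

$$\hat\xi(j)=\int z^{-j}d\xi,\qquad\mathcal C\xi(z)=\sum_{j\ge1}\hat\xi(j)z^j\quad(z\in\mathbb D).$$

We use two classical facts.

- **(F1)** *Kolmogorov's inequality* (Cima et al., 2006, Ch. 3). The function $\mathcal C\xi$ has radial limits almost everywhere, and $|\{|\mathcal C\xi|>t\}|\le K\|\xi\|/t$ for an absolute constant $K$.
- **(F2)** *Starlikeness* (Duren, 1983, Ch. 2). Suppose that $f$ is analytic in $\mathbb D$, with $f(0)=0$, $f'(0)\neq0$ and $\operatorname{Re}(zf'/f)>0$. Then $f$ is injective and $f(\mathbb D)$ is starlike about 0.

Taking $p=a$ in (4) gives $\int a^2d\mu=\varepsilon-\langle w^2\rangle$. Hence

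$$\nu:=w^2+a^2\mu\quad\text{is a positive measure of mass }\varepsilon.\tag{10}$$

The aim is to express $\mathcal Cw$ through $\nu$ and one other measure of total variation $O(\varepsilon)$.

Let $B=\prod_\zeta(z-\zeta)/(1-\bar\zeta z)$, where $\zeta$ runs over the zeros of the polynomial $z^La$ in $\mathbb D$, with multiplicity. Then $|B|=1$ on the circle, and

$$z^La=B\,O,\tag{11}$$

where $O$ is a polynomial of degree at most $2L$ with no zeros in $\mathbb D$.

### C.1 A maximal inequality

Let $Z_t$ be planar Brownian motion started at 0, and let $T$ be its exit time from $\mathbb D$. The next lemma is due to Karafyllia (2019, Theorem 1.2); see Boudabra et al. (2021) for a probabilistic treatment. We include the reflection argument for the form that we need.

**Lemma 11.** *Let $f$ be analytic and injective near $\overline{\mathbb D}$, with $f(0)=0$ and $f(\mathbb D)$ starlike about 0. For every $R>0$,*

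$$\mathbb P\Big(\max_{t\le T}|f(Z_t)|\ge R\Big)\le2\,\mathbb P\big(|f(Z_T)|\ge R\big).$$

*Proof.* Put $G=f(\mathbb D)$, and start a Brownian motion at a point of $G$ of modulus $R$. By conformal invariance and the strong Markov property, it suffices to show that this motion leaves $G$ at modulus at least $R$ with probability at least $1/2$.

Let $\iota(\zeta)=R^2/\bar\zeta$ and $G'=\{\zeta\in G\setminus\{0\}:\iota(\zeta)\in G\}$. By starlikeness, $G'$ contains every point of $G$ of modulus at least $R$. The anticonformal map $\iota$ preserves the bounded open set $G'$ and fixes the starting point. It therefore preserves the exit distribution of $G'$.

Consequently, the exit point from $G'$ has modulus at least $R$ with probability at least $1/2$. Such a point is not in $G'$, hence not in $G$. So it is also the exit point from $G$. □

### C.2 A quadratic estimate

The left side of the next inequality is trivially at most $\|w\|_2$. The improvement to $\|w\|_2^2$ is the step that replaces $\sqrt\varepsilon$ by $\varepsilon$.

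**Lemma 12.** *For every polynomial $g$ with $g(0)=0$ and $|g|\le1$ on $\overline{\mathbb D}$,*

$$|\langle Bwg\rangle|\le44\,\langle w^2\rangle.$$

*Proof.* *Step 1: a starlike function.* Put $f=z\,O^{-1/L}$, using an analytic logarithm of $O$ in $\mathbb D$. For each zero $\zeta$ of $O$ and each $z\in\mathbb D$,

$$\operatorname{Re}\frac{z}{z-\zeta}=\frac12+\frac{|z|^2-|\zeta|^2}{2|z-\zeta|^2}<\frac12.$$

There are at most $2L$ zeros, so

$$\operatorname{Re}\frac{zf'}{f}=1-\frac1L\sum_\zeta\operatorname{Re}\frac z{z-\zeta}>0.$$

By (F2), Lemma 11 applies to $z\mapsto f(rz)$ for every $r\in(0,1)$. Put $F=f^L=z^L/O$ and $F_r(z)=F(rz)$. By (11), $F=B/a$ on the circle away from the zeros of $a$.

*Step 2: truncation.* Let $\tau$ be the first time at which $|F_r(Z_t)|\ge2$, or $T$ if there is no such time up to $T$. Optional stopping, applied first to $g$ and then to $F_rg$, gives

$$\mathbb E[F_r(Z_\tau)g(Z_T)]=\mathbb E[F_r(Z_\tau)g(Z_\tau)]=F_r(0)g(0)=0.$$

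The random variables $F_r(Z_\tau)$ and $F_r(Z_T)\mathbf 1\{|F_r(Z_T)|<2\}$ are both bounded by 2. They agree unless $\max_{t\le T}|F_r(Z_t)|\ge2$. Since $Z_T$ is uniform on the circle, Lemma 11 with $R=2^{1/L}$ yields

$$\big|\langle F_r\,g\,\mathbf 1\{|F_r|<2\}\rangle\big|\le8\,\big|\{|F_r|\ge2\}\big|.$$

Let $\Sigma=\{|a|\le1/2\}$. The set $\{|a|=1/2\}$ is finite, so bounded convergence as $r\to1$ gives

$$\big|\langle(B/a)\,g\,\mathbf 1_{\Sigma^c}\rangle\big|\le8|\Sigma|.\tag{12}$$

*Step 3: expansion.* Since $Bg$ is analytic and vanishes at 0, we have $\langle Bwg\rangle=\langle B(1+w)g\rangle$.

On $\Sigma$ we have $1/2\le w\le3/2$. Hence $|1+w|\le5/2$ there, and $|\Sigma|\le4\langle w^2\rangle$. Off $\Sigma$ we use $1+w=1/a-w^2/a$ and $|1/a|\le2$. Together with (12), this gives

$$|\langle Bwg\rangle|\le\tfrac52|\Sigma|+8|\Sigma|+2\langle w^2\rangle\le44\langle w^2\rangle.\qquad\square$$

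### C.3 Proof of Theorem 6

*Step 1: the normal equations as divisibility.* Put $\kappa=a\mu-w$. By (4), $\hat\kappa(j)=0$ for $|j|\le L$. Put $\xi=a\kappa$, which equals $\nu-w$ by (10).

For $j\ge1$, the nonzero terms of $\hat\xi(j)=\sum_{|l|\le L}a_l\hat\kappa(j-l)$ all have $j-l\ge L+1$. Also, the product $a\,\mathcal C\kappa$ contains only positive powers of $z$. Hence $\mathcal C\xi=a\,\mathcal C\kappa$. By (11),

$$\mathcal C\xi/B=O\,z^{-L}\,\mathcal C\kappa,$$

and this function is analytic in $\mathbb D$ and vanishes at 0.

Write $B=\sum_{l\ge0}b_lz^l$. In an annulus $r_0<|z|<1$ we have $1/B(z)=\overline{B(1/\bar z)}=\sum_l\bar b_lz^{-l}$. For $j\ge1$, the coefficient of $z^j$ in $\mathcal C\xi/B$ is therefore $\sum_l\bar b_l\hat\xi(j+l)$. This is the $j$-th Fourier coefficient of $\bar B\xi$. We conclude that

$$\mathcal C(\nu-w)=B\;\mathcal C\big(\bar B(\nu-w)\big).\tag{13}$$

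*Step 2: replacing $\bar Bw$ by a small measure.* By Lemma 12 and (10), the functional $g\mapsto\langle Bwg\rangle$ on polynomials vanishing at 0 has norm at most $44\varepsilon$ for the supremum norm. The Hahn–Banach and Riesz theorems give a complex measure $\eta$ with

$$\|\eta\|\le44\varepsilon,\qquad\int z^jd\eta=\langle Bwz^j\rangle\quad(j\ge1).$$

Taking complex conjugates gives $\mathcal C(\bar Bw)=\mathcal C\bar\eta$. Substituting this into (13),

$$\mathcal Cw=\mathcal C\nu+B\;\mathcal C(\bar\eta-\bar B\nu).\tag{14}$$

The two measures on the right have total variations at most $\varepsilon$ and $45\varepsilon$.

*Step 3: the tail on the circle.* We have $w=\varepsilon+2\operatorname{Re}\mathcal Cw$. If $t\ge2\varepsilon$ and $|w|>t$, then $|\mathcal Cw|>t/4$. One of the two terms in (14) then has modulus above $t/8$. By (F1),

$$|\{|w|>t\}|\le368K\varepsilon/t.$$

For $t<2\varepsilon$ the bound $2\varepsilon/t$ is trivial. We take $C=\max(2,368K)$.

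*Step 4: the grid.* The equation $w^2=t^2$ has at most $4L$ solutions on the circle. So $\{|w|>t\}$ is the whole circle or a union of at most $4L$ arcs. An arc of normalised length $\ell$ contains at most $N\ell+1$ points of $G_N$. Lemma 1 now gives (7). □

## D Proof of Corollary 7

Let $h(u)=\int e^{-(u-w)^2/(2b^2)}d\varrho(w)$, which is proportional to the smoothed density.

*(i)* Take $C_1=200C$. Theorem 6 gives $\varrho\{|w|>C_1\varepsilon\}\le0.01$, which proves the claim about the median. For $b\ge C_1\varepsilon$,

$$h(0)\ge0.99\,e^{-1/2}>0.6,\qquad h(u)\le e^{-9/2}+0.01<0.03\quad(|u|\ge4b).$$

No point with $|u|\ge4b$ reaches 5% of the maximum of $h$, so $|w_b|\le4b$.

*(ii)* Let $\varrho_*$ have mass $3/4$ at $w_-=\varepsilon-\frac12\sqrt\varepsilon$ and mass $1/4$ at $\varepsilon+\frac32\sqrt\varepsilon$. Its mean is $\varepsilon$, and its second moment is $\varepsilon^2+\frac34\varepsilon\le\varepsilon$. Also $w_-\le-0.4\sqrt\varepsilon$. Theorem 3 gives images with error $\varepsilon$ and $d/D\to0$ whose spectra converge to $\varrho_*$. Their medians converge to $w_-$.

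The kernel is Lipschitz, so their functions $h$ converge uniformly to the function $h_*$ of $\varrho_*$. This limit satisfies

$$h_*(w_-)\ge\tfrac34,\qquad h_*(u)\le\tfrac34e^{-9/2}+\tfrac14<0.3\quad(|u-w_-|\ge3b).$$

Eventually, then, every global maximiser of $h$ lies within $3b$ of $w_-$. A global maximiser passes the 5% threshold, so

$$w_b\le w_-+3b\le-0.3\sqrt\varepsilon.\qquad\square$$
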